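# A SHORT PROOF OF THE STOCHASTIC-LAZIER-GREEDY GUARANTEE FOR MONOTONE NON-SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic-Lazier-Greedy Algorithm (SLG) of Han, Li, Xu and Zhang selects $k$ out of $n$ elements, each by a noisy greedy choice from a random sample of size $\lceil (n/k)\ln(1/\epsilon)\rceil$. For a nonnegative monotone set function, its expected approximation ratio is at least $1-e^{-\mu\gamma_{\min}}-\epsilon$. Here $\mu$ is the mean of an independent noise factor in $[0,1]$, and $\gamma_{\min}$ is a submodularity ratio. We give a simpler proof of this theorem. When the sample is revealed one element at a time, the best marginal contribution seen so far obeys the classical greedy recursion. This one inequality replaces the hitting probability, the concavity estimate and the conditional symmetry argument of the usual proof.

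*Key words and phrases.* Greedy algorithm, random sampling, submodularity ratio, cardinality constraint.

## 1. Introduction

Many selection tasks, such as sensor placement and feature selection, ask for $k$ elements of an $n$-element ground set that maximize a monotone set function. For nonnegative monotone submodular functions, Nemhauser et al. [9] prove that the Standard-Greedy Algorithm has ratio $1-1/e$. Their proof shows that every iteration closes at least a $1/k$ fraction of the gap to the optimum. The Lazier-Greedy Algorithm of Mirzasoleiman et al. [8] examines only a random sample in each iteration. It has expected ratio $1-1/e-\epsilon$ and uses about $n\ln(1/\epsilon)$ function evaluations instead of $nk$. Buchbinder et al. [2] also prove this guarantee, and describe it as folklore.

Hassidim and Singer [6] study greedy choices that are accurate only up to a random factor. For non-submodular functions, Das and Kempe [3] introduce the submodularity ratio. Khanna et al. [7] use it to analyze sampling, and Qian et al. [10] use it to analyze noisy choices. Han et al. [5] combine sampling and noise in the SLG. Their main result [5, Theorem 3.3] is the guarantee stated in the abstract.

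Most of the proof in [5] is spent on the expected best marginal contribution in a sample $R$. Let $S$ be the current set, let $S^*$ be an optimal set, and put $m=|S^*\setminus S|$. The argument, which comes from [8] and is the simplest earlier one we know, has three steps.

1. Bound the probability that a sample of size $s$ meets $S^*\setminus S$ from below by $1-e^{-sm/n}$.
2. Use concavity to obtain the bound $(1-e^{-sk/n})m/k$, which is linear in $m$.
3. Condition on this event, and argue by symmetry that a random element of $R\cap(S^*\setminus S)$ is uniform on $S^*\setminus S$. The factor $m$ then cancels.

The proof in [2] instead sorts the $k$ largest marginal contributions and treats them rank by rank.

Our contribution is a proof that uses none of the three steps and no sorting. We observe that, in expectation, *each draw closes at least a $k/n$ fraction of the gap between the best marginal contribution drawn so far and the average marginal contribution over $S^*$*. The theorem then follows from two uses of the same recursion, first over the $s$ draws and then over the $k$ iterations. The only fact needed about the draws is that a given unseen element comes next with probability at least $1/n$.

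The recursion over iterations is that of [9], with the submodularity ratio used as in [3] and the noise averaged as in [5, 6, 10]. The recursion over draws is suggested by the standard fact that a maximum of nonnegative weights is itself submodular (see [1, Lemma 4.1]). Contracting an expected gap at every random step is also the idea of multiplicative drift analysis [4]. To our knowledge, this treatment of the sample has not appeared in the analysis of these algorithms. The proof below does not rely on any cited result.

Sect. 2 fixes the notation and assumptions. Sect. 3 states the SLG and proves its guarantee. Sect. 4 is a brief conclusion.

## 2. Preliminaries

Let $V$ be a set of $n$ elements, let $k\in\{1,\dots,n\}$, and let $f:2^V\to\mathbb R$ be nonnegative and monotone. We use the following notions.

- Monotonicity means that $f(S)\le f(T)$ whenever $S\subseteq T$.
- The marginal contribution of $T$ to $S$ is $f_S(T)=f(S\cup T)-f(S)$, and we write $f_S(v)=f_S(\{v\})$. Thus $f_S(v)\ge0$ for all $v$, and $f_S(v)=0$ for $v\in S$.
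- $OPT$ is the maximum of $f$ over sets of size at most $k$. By monotonicity, we may fix a set $S^*$ with $|S^*|=k$ and $f(S^*)=OPT$.

**Definition 2.1.** (Submodularity ratio [3]) For $S\subseteq V$, let $\gamma_{S,k}$ be the largest $\gamma\in[0,1]$ such that

$$\sum_{v\in T}f_L(v)\ge\gamma\, f_L(T)\qquad\text{for all }L\subseteq S\text{ and }T\subseteq V\setminus L\text{ with }|T|\le k.$$

This is the usual minimum of quotients, written so that zero denominators cause no difficulty. It equals $1$ when $f$ is submodular.

**Remark 1.** Nonnegativity is implicit in [5], where it starts the induction. It cannot be dropped: subtracting a large constant from $f$ changes neither the algorithm nor $\gamma_{S,k}$, but makes the multiplicative guarantee false.

## 3. The stochastic-lazier-greedy algorithm

Let $\mathcal D$ be a distribution on $[0,1]$ with mean $\mu$. The algorithm of [5] is as follows.

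**Algorithm 1** (SLG)

**Input:** $f$, $k$, $\mathcal D$ and a positive integer $s$.

**Output:** a $k$-element subset of $V$.

1. Put $S_0=\emptyset$.
2. For $i=0,\dots,k-1$:
   - draw $\xi$ from $\mathcal D$;
   - form $R$ by $s$ uniform draws from $V\setminus S_i$;
   - take any $v\in R$ with $f_{S_i}(v)\ge\xi\max_{u\in R}f_{S_i}(u)$, and put $S_{i+1}=S_i\cup\{v\}$.
3. Return $S_k$.

In each iteration, $\xi$ and $R$ are generated independently, with fresh randomness. The choice of $v$ may depend on everything that has happened so far. The draws may be made with or without replacement. If $V\setminus S_i$ is exhausted, the remaining draws do nothing.

Fix $\epsilon\in(0,1)$. For $s=\lceil (n/k)\ln(1/\epsilon)\rceil$, the algorithm evaluates at most $ks\le n\ln(1/\epsilon)+k$ marginal contributions.

We begin with the recursion over the draws of one iteration.

**Lemma 3.1.** *Fix $S\subsetneq V$, and let $b=\frac1k\sum_{v\in S^*}f_S(v)$. If $R$ is formed by $s\ge(n/k)\ln(1/\epsilon)$ uniform draws from $V\setminus S$, then*

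$$\mathbb E\Big[\max_{u\in R}f_S(u)\Big]\ge(1-\epsilon)\,b.$$

**Proof.** Let $M_j$ be the largest value of $f_S$ among the first $j$ draws, with $M_0=0$. An element $v$ with $f_S(v)>M_j$ is not in $S$ and has not been drawn. It therefore comes next with probability at least $1/n$, and in that case it raises the maximum by $f_S(v)-M_j$. No draw lowers the maximum, so

$$\mathbb E[M_{j+1}-M_j\mid\text{first }j\text{ draws}]\ \ge\ \frac1n\sum_{v\in S^*}\max\{f_S(v)-M_j,\,0\}\ \ge\ \frac kn\,(b-M_j).\tag{1}$$

Taking expectations gives $b-\mathbb E[M_{j+1}]\le(1-k/n)(b-\mathbb E[M_j])$. Hence

$$b-\mathbb E[M_s]\le(1-k/n)^s\,b\le e^{-ks/n}\,b\le\epsilon b.\qquad\square$$

Let $\gamma_{\min}$ be the minimum of $\gamma_{S,k}$ over the possible values $S$ of $S_{k-1}$. Minimizing over all sets of size $k-1$ can only decrease this number, so the theorem holds under that convention as well. We now run the recursion over the iterations.

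**Theorem 3.2.** *Let $f$ be nonnegative and monotone, let $\mathcal D$ be a distribution on $[0,1]$ with mean $\mu$, and let $s\ge(n/k)\ln(1/\epsilon)$ with $\epsilon\in(0,1)$. Then the output of the SLG satisfies*

$$\mathbb E[f(S_k)]\ \ge\ \big(1-e^{-(1-\epsilon)\mu\gamma_{\min}}\big)\,OPT\ \ge\ \big(1-e^{-\mu\gamma_{\min}}-\epsilon\big)\,OPT.$$

**Proof.** Put $c=(1-\epsilon)\mu\gamma_{\min}\in[0,1]$. For $0\le i<k$,

$$\mathbb E[f(S_{i+1})-f(S_i)\mid\text{first }i\text{ iterations}]\ \ge\ \frac{(1-\epsilon)\mu}{k}\sum_{v\in S^*}f_{S_i}(v)\ \ge\ \frac ck\,\big(OPT-f(S_i)\big).\tag{2}$$

The first inequality follows from the selection rule, the independence of $\xi$ and $R$, and Lemma 3.1. The second is Definition 2.1 with $L=S_i\subseteq S_{k-1}$ and $T=S^*\setminus S_i$, together with $f(S_i\cup S^*)\ge OPT$. Taking expectations and iterating as before,

$$OPT-\mathbb E[f(S_k)]\le(1-c/k)^k\,\big(OPT-f(\emptyset)\big)\le e^{-c}\,OPT.$$

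Finally, $e^{-c}\le e^{-\mu\gamma_{\min}}+\epsilon$, because $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$ and $0\le\mu\gamma_{\min}-c\le\epsilon$. $\square$

Theorem 3.2 contains both [5, Theorem 3.3] and the sharper intermediate bound in its proof.

**Remark 2.** The guarantees in expectation of the earlier algorithms follow, for nonnegative monotone $f$.

- **The Lazier-Greedy Algorithm.** Taking $\mu=1$ gives $1-e^{-\gamma_{\min}}-\epsilon$.
- **The Stochastic-Standard-Greedy Algorithm** of [6, 10]. Without replacement, every $s\ge n$ gives $R=V\setminus S_i$. We may therefore let $\epsilon\to0$ and obtain $1-e^{-\mu\gamma_{\min}}$.
- **The Standard-Greedy Algorithm.** Making both choices gives $1-e^{-\gamma_{\min}}$, which is $1-1/e$ for submodular $f$.

**Remark 3.** Since the proof uses no symmetry, it also covers biased and adaptive draws from $V\setminus S_i$ that remain independent of $\xi$. Let $0<\beta\le1$. Suppose that, given the past, each element of $V\setminus S_i$ not yet drawn in the current iteration comes next with probability at least $\beta/n$. Then (1) holds with $\beta/n$ in place of $1/n$, and Theorem 3.2 holds for $s\ge\frac{n}{\beta k}\ln(1/\epsilon)$.

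## 4. Conclusion

We have proved the full guarantee of the SLG for nonnegative monotone functions from two inequalities of the same form. By (1), one draw multiplies an expected gap by at most $1-k/n$, which accounts for the sample size and the factor $1-\epsilon$. By (2), one iteration multiplies the expected gap to the optimum by at most $1-(1-\epsilon)\mu\gamma_{\min}/k$, which gives the approximation ratio. The analysis of the sample thus needs only the recursion already used for the Standard-Greedy Algorithm.
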